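\documentclass[preprint,12pt,authoryear]{elsarticle}

\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\Real}{\mathbb R}
\newcommand{\bbf}{\mathfrak f}
\newcommand{\bbg}{\mathfrak g}
\newcommand{\bbG}{\mathfrak G}
\newcommand{\cR}{\mathcal R}
\newcommand{\cP}{\mathcal P}
\newcommand{\cK}{\mathcal K}
\newcommand{\cM}{\mathcal M}
\newcommand{\ex}{\mathsf E}
\newcommand{\ep}{\epsilon}

\newtheorem{thm}{Theorem}
\newtheorem{pro}{Proposition}
\newtheorem{defn}{Definition}

\begin{document}

\begin{frontmatter}

\title{A Short Proof of Geometric Convergence for Hamiltonian Monte Carlo with Asymmetrical Momentum Distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The main theorem of Ghosh, Lu and Nowicki on Hamiltonian Monte Carlo (HMC) with general momentum distributions gives geometric convergence in Wasserstein distance when the motion is non-expanding in the initial position and contracting outside a ball. We prove it from the chain rule and the invariance of the target. With positive probability one motion carries the ball off itself, and then two consecutive motions contract the whole space. The proof uses no small set, drift condition or change of metric. It gives an explicit rate and removes the coverage assumption. Separately, we show that the stated extension of the theorem to the Metropolis-adjusted leapfrog algorithm is false, and we prove a corrected version.
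\end{abstract}

\end{frontmatter}

\section{Introduction}

Hamiltonian Monte Carlo (HMC), introduced by \citet{duane}, is a Markov chain method for sampling from a density $\bbf=e^{-U}$ on $\Real^d$. From a position $q$ it draws a momentum $p$ with density $\bbg=e^{-V}$, solves
\begin{equation}\label{eqn:ham}
\dot Q=\nabla V(P),\qquad \dot P=-\nabla U(Q),\qquad (Q(0),P(0))=(q,p),
\end{equation}
up to a fixed time $T$, and moves to the final position $Q(q,p)$. To accommodate asymmetric $\bbg$, \citet{gln} proposed the Alternating Direction HMC (AD-HMC), in which each forward motion is followed by a backward motion with a fresh momentum. We refer to their paper as GLN and use the numbering of its latest arXiv version.

For Gaussian momenta and strongly log-concave targets, convergence rates come from running two copies of the chain with the same momenta \citep{mangoubi,chen}. Targets that are not log-concave are treated by a more elaborate coupling in \citet{bez} and by drift and minorization in \citet{lbbg}. Other kinetic energies are studied in \citet{lfr} and \citet{gln22,gln24}.

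The main theorem of GLN, their Theorem~3, allows a general $\bbg$. It states that if $|\partial Q/\partial q|$ is at most $\beta<1$ outside a ball and at most $1$ inside it, then the chain converges geometrically in the Wasserstein distance $W_1$, at a rate $\max\{1-\iota,(1+\beta)/2\}$ for some $\iota>0$. The argument given there combines a small set lemma, a bivariate drift lemma and two couplings, chosen according to the location of the two starting points.

The closest general results concern iterated random maps. Contraction on average is classical; see \citet{df}. \citet{steinsaltz} controls products of local Lipschitz constants by means of a weight function that satisfies a drift inequality. \citet{qbg} extend his method and apply it, among other examples, to stochastic gradient descent on objectives that are flat near the minimum. Contraction over several steps appears in \citet{ollivier} and \citet{paulin}. For diffusions, a position-dependent contraction rate is averaged along a synchronous coupling in \citet{cfg} and \citet{monmarche}.

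\textbf{Contributions.}
We give a short, self-contained proof of Theorem~3 of GLN; see Theorem~\ref{thm:main}. Using common momenta and multiplying derivatives along a trajectory are ideas from the works above. What we add is that a single event, defined by the trajectory from the origin, makes two consecutive motions a contraction of all of $\Real^d$, and that invariance of the target forces this event to have positive probability. No weight function or minorization is then needed, and no convergence theorem is invoked.

GLN also state an extension to AD-HMC with the leapfrog integrator and a Metropolis--Hastings step, their Theorem~4. That statement is false. Proposition~\ref{pro:counter} gives a counterexample valid for arbitrarily small step sizes, and Proposition~\ref{pro:repair} recovers the conclusion under additional hypotheses. Neither proposition is used in the proof of the main theorem.

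Sec.~\ref{sec:prelim} fixes the setting, Sec.~\ref{sec:main} contains the whole proof of the main theorem, Sec.~\ref{sec:leapfrog} treats the leapfrog algorithm, and Sec.~\ref{sec:concl} concludes.

\section{Preliminaries}\label{sec:prelim}

Let $\pi$ and $\bbG$ be the probability measures with densities $\bbf$ and $\bbg$. As in GLN, the position space is $\Real^d$ and is the support of $\pi$. We write $|\cdot|$ for a norm on $\Real^d$ and for the associated operator norm, and put $B_r=\{q:|q|\le r\}$. The motion $\cR(q,p)=(Q,P)$ is a measurable bijection with measurable inverse, and it has the following two properties of the flow \eqref{eqn:ham}.
\begin{itemize}
\item[A1.] It conserves energy: $\bbf(Q)\bbg(P)=\bbf(q)\bbg(p)$.
\item[A2.] It preserves Lebesgue measure.
\end{itemize}
GLN also assume \emph{coverage}, meaning that $p\mapsto Q(q,p)$ is onto. Theorem~\ref{thm:main} does not need it.

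\subsection{HMC as a Markov Chain}

Let $Q^-(q,p)$ be the position component of $\cR^{-1}(q,p)$. The forward and backward transition kernels are
\[
\cP(q,A)=\bbG\{p:Q(q,p)\in A\},\qquad \cP^-(q,A)=\bbG\{p:Q^-(q,p)\in A\}.
\]
HMC has kernel $\cP$, and AD-HMC has kernel $\cK=\cP\cP^-$. By A1 and A2, both $\cR$ and $\cR^{-1}$ preserve $\pi\otimes\bbG$. Hence $\pi$ is invariant for $\cP$, $\cP^-$ and $\cK$.

\subsection{Probabilistic Approach to Convergence}

\begin{defn}
For probability measures $\mu,\nu$ on $\Real^d$, the distance $W_1(\mu,\nu)\in[0,\infty]$ is the infimum of $\ex|X-Y|$ over all couplings $X\sim\mu$, $Y\sim\nu$.
\end{defn}

In the terminology of \citet{ollivier}, a kernel that contracts $W_1$ by a factor $1-\kappa$ has coarse Ricci curvature at least $\kappa$.

\section{Geometric Convergence in $W_1$}\label{sec:main}

\begin{thm}\label{thm:main}
Let $R>0$ and $\beta\in(0,1)$. Suppose that, for every $p$, the map $Q(\cdot,p)$ is differentiable and
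\begin{equation}\label{eqn:hyp}
\Big|\frac{\partial Q}{\partial q}\Big|\le\beta\ \text{ outside } B_R,
\qquad
\Big|\frac{\partial Q}{\partial q}\Big|\le 1\ \text{ in } B_R.
\end{equation}
Then $\delta:=\bbG\{p:|Q(0,p)|>2R\}$ is positive. With $\theta:=1-\delta(1-\beta)$, for all probability measures $\mu,\nu$ and all $n\ge0$,
\begin{equation}\label{eqn:hmc}
W_1(\mu\cP^n,\nu\cP^n)\le\theta^{\lfloor n/2\rfloor}\,W_1(\mu,\nu).
\end{equation}
In particular, with $\iota=\delta(1-\beta)/3$ and $\beta'=\max\{1-\iota,\frac{1+\beta}{2}\}$,
\begin{equation}\label{eqn:rate}
W_1(\mu\cP^n,\pi)\le(\beta')^n\,W_1(\mu,\pi)\qquad\text{for all } n\ge2.
\end{equation}
If the backward motion $Q^-$ also satisfies \eqref{eqn:hyp}, then AD-HMC satisfies
\begin{equation}\label{eqn:adhmc}
W_1(\mu\cK^n,\nu\cK^n)\le\theta^{n}\,W_1(\mu,\nu)\qquad\text{for all } n\ge0.
\end{equation}
\end{thm}

\begin{proof}
Write $F_p=Q(\cdot,p)$ and $E=\{p:|F_p(0)|>2R\}$. By \eqref{eqn:hyp}, every $F_p$ is $1$-Lipschitz.

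Suppose that $\delta=\bbG(E)=0$. The segment from $0$ to $q$ has length at most $R$ inside $B_R$, so for almost every $p$ and all $q$,
\[
|F_p(q)|\le|F_p(0)|+R+\beta|q|\le 3R+\beta|q|.
\]
Invariance of $\pi$ then gives $\pi(B_{3R+\beta r})\ge\pi(B_r)$ for every $r$. For $r>3R/(1-\beta)$ this contradicts the full support of $\pi$. Hence $\delta>0$.

Let $p\in E$. If $q\in B_R$, then $|F_p(q)|\ge|F_p(0)|-|q|>R$. Thus, for every $q\in\Real^d$, \emph{at least one of $q$ and $F_p(q)$ lies outside $B_R$}. By the chain rule, for every $p'$ and $q$,
\[
|D(F_{p'}\circ F_p)(q)|\le|DF_{p'}(F_p(q))|\,|DF_p(q)|\le\beta .
\]
So $F_{p'}\circ F_p$ is $\beta$-Lipschitz when $p\in E$, and it is $1$-Lipschitz otherwise.

Take any coupling $(X,Y)$ of $\mu$ and $\nu$, and draw $p,p'\sim\bbG$ independently of it and of each other. Then
\[
\ex\,|F_{p'}(F_p(X))-F_{p'}(F_p(Y))|\le(\delta\beta+1-\delta)\,\ex|X-Y|=\theta\,\ex|X-Y|.
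\]
Hence $\cP^2$ contracts $W_1$ by the factor $\theta$. A single step does not increase $W_1$, because $F_p$ is $1$-Lipschitz. This proves \eqref{eqn:hmc}. Taking $\nu=\pi$ gives \eqref{eqn:rate}, since $\theta=1-3\iota\le(1-\iota)^3$ and $3\lfloor n/2\rfloor\ge n$ for $n\ge2$. Replacing $F_{p'}$ by $Q^-(\cdot,p')$ proves \eqref{eqn:adhmc}.
\end{proof}

The hypothesis \eqref{eqn:hyp} and the rate $\beta'$ are those of Theorem~3 of GLN, with $\iota$ now explicit. Inequality \eqref{eqn:adhmc} says moreover that AD-HMC has coarse Ricci curvature at least $\delta(1-\beta)$.

The argument in GLN aims at an intermediate claim, strict contraction in a single forward motion, which we neither need nor assert. The coupling used there for two points of $B_R$ does not give that claim. When the two copies fail to meet they are drawn independently, so their expected distance is not controlled by the distance between the starting points.

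\section{AD-HMC with Approximate Hamiltonian Motion}\label{sec:leapfrog}

Theorem~4 of GLN asserts that leapfrog AD-HMC with a rejection step converges geometrically in $W_1$ whenever $|\partial Q/\partial q|$ is at most $\beta<1$ outside a ball and bounded inside it. This section disproves and corrects that assertion. Throughout, $U$ and $V$ are $C^2$.

\subsection{Metropolis--Hastings Rejection}

A leapfrog step of size $\ep$ maps $(q_j,p_j)$ to $(q_{j+1},p_{j+1})$ by
\begin{gather*}
p_{j+1/2}=p_j-\tfrac\ep2\nabla U(q_j),\qquad q_{j+1}=q_j+\ep\nabla V(p_{j+1/2}),\\
p_{j+1}=p_{j+1/2}-\tfrac\ep2\nabla U(q_{j+1}).
\end{gather*}
Let $\Phi$ be the composition of $L$ such steps, and let $T=L\ep$. The map $\Phi$ preserves volume, and its inverse is the same scheme with step $-\ep$. Denote by $\tilde Q^{\pm}$ the position components of $\Phi^{\pm1}$.

From $q$, the algorithm draws independent $p,p'\sim\bbG$ and computes $(y,u)=\Phi(q,p)$ and $(z,u')=\Phi^{-1}(y,p')$. It moves to $z$ with probability $1\wedge e^{-\Delta}$, where
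\[
\Delta(q,p,p')=U(z)+V(u)+V(u')-U(q)-V(p)-V(p'),
\]
and otherwise stays at $q$. Let $\cM$ be this kernel and $\alpha(q)=\ex[1\wedge e^{-\Delta(q,p,p')}]$ its acceptance probability. The map $(q,p,p')\mapsto(z,u',u)$ is a volume-preserving involution that leaves $\bbf(q)\bbg(p)\bbg(p')(1\wedge e^{-\Delta})$ unchanged. So $\cM$ is reversible for $\pi$, as GLN observe.

\subsection{Failure of Geometric Convergence}

Acceptance probabilities that are not bounded away from zero are a known obstruction to geometric ergodicity \citep{rt}, used for HMC in \citet{lbbg} and \citet{lfr}. We show that the obstruction occurs even for a contracting integrator.

\begin{pro}\label{pro:counter}
Let $d=1$ and let $\pi$ be the standard Gaussian. There is a smooth $V$ with $\frac12\le V''\le\frac32$ such that the following hold for all $\ep>0$ and $L\ge1$ with $T=L\ep\le\frac14$.
\begin{itemize}
\item[(a)] The exact and the leapfrog motions, in both directions, have the coverage property and satisfy $|\partial Q/\partial q|\le1-T^2/8$ everywhere.
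\item[(b)] For every initial law $\mu$ with a bounded, compactly supported density,
\[
\limsup_{n\to\infty}W_1(\mu\cM^n,\pi)^{1/n}\ge1 .
\]
\end{itemize}
\end{pro}

\begin{proof}
Let $w$ be the $C^1$ function that vanishes off $[1,5]$ and has $w''=\frac12$ on $(1,2)\cup(4,5)$ and $w''=-\frac12$ on $(2,4)$. Then $w\ge0$, $|w'|\le\frac12$, and $w(p)=(p-1)^2/4$ on $[1,2]$. Let $r_k=k!$, let $\chi$ be a smooth probability density supported in $[-1,1]$, and set
\[
S(p)=\sum_{k\ge5}r_k^2\,w(p/r_k),\qquad V(p)=\frac{p^2}2+(S*\chi)(p)+\text{const}.
\]
The summands have disjoint supports, so $\frac12\le V''\le\frac32$. Since $S\ge0$, the density $\bbg$ is at most a constant times $e^{-p^2/2}$.

\emph{Proof of (a).} For the exact and the leapfrog motion respectively, the derivative $a$ of the position with respect to $q$ satisfies
\begin{align*}
a(t)&=1-\int_0^tV''(P(s))\int_0^sa(\sigma)\,d\sigma\,ds,\\
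a_j&=1-\ep^2\sum_{i<j}V''(p_{i+1/2})\big(\tfrac12a_0+a_1+\dots+a_i\big).
\end{align*}
As long as $a\ge\frac12$ it decreases, and so $1-\frac34t^2\le a\le1-\frac18t^2$, with $t=j\ep$ in the second case. The lower bound exceeds $\frac12$ for $t\le\frac14$. By continuity or induction, both bounds therefore hold up to time $T$.

Likewise, as long as $\partial P/\partial p\ge\frac12$ it is at most $1$, and $t/4\le\partial Q/\partial p\le3t/2$. This gives $\partial P/\partial p\ge1-\frac32T^2>\frac12$, so these bounds also persist. Thus $\partial Q/\partial p\ge T/4$, which implies coverage. For the backward motions the estimates are the same, with $\partial Q/\partial p$ changing sign.

\emph{Rescaling.} Put $V_k(p)=r_k^{-2}(V(r_kp)-V(0))$ and $V_\infty(p)=p^2/2+w(p)$. For $|p|\le k$, the summands of $S$ with index above $k$ vanish at $r_kp$. Those with index below $k$ contribute at most $1/(2k)$ to $|r_k^{-1}S'(r_kp)|$. Also $|S'*\chi-S'|\le\frac12$. Hence $|V_k'-V_\infty'|\le1/k$ on $[-k,k]$, and $V_k(0)=V_\infty(0)$. Since $U'$ is linear, dividing a leapfrog trajectory by $r_k$ gives a leapfrog trajectory for $V_k$. It follows that
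\begin{equation}\label{eqn:scale}
r_k^{-2}\Delta(r_kq,r_kp,r_kp')\longrightarrow\Delta_\infty(q,p,p')\quad\text{locally uniformly},
\end{equation}
where the continuous function $\Delta_\infty$ is the energy error for $V_\infty$.

\emph{A point with positive energy error.} Let $\omega=2\arcsin(\ep/2)$ and $c=\cos L\omega$. Then $L\omega\le\pi/8$, so $c^2>\frac45$. For the kinetic energy $p^2/2$, the leapfrog trajectory from $(x,0)$ is
\[
q_j=x\cos j\omega,\qquad p_{j+1/2}=-x\sin\big((j+\tfrac12)\omega\big),
\]
and each step changes $(q^2+p^2)/2$ by $\ep^2(q_{j+1}^2-q_j^2)/8$.

Choose $x=-1/\sin((L-\frac12)\omega)$. The half-step momenta lie in $(0,1]$, where $w'=0$, so this is also the trajectory for $V_\infty$. It ends at $y=cx$ with momentum $u=1+\ep c|x|/2\in[1,2]$. The backward trajectory from $(cx,0)$ has nonpositive momenta, so it does not meet the support of $w$, and it ends at $z=c^2x$. Therefore
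\[
\Delta_\infty(x,0,0)=\frac{\ep^2}8(z^2-x^2)+w(u)=\frac{\ep^2x^2}{16}\,(2c^4+c^2-2)>0 .
\]
By \eqref{eqn:scale} there is $\eta>0$ such that, for large $k$, we have $\Delta\ge\eta r_k^2$ whenever $|q-r_kx|$, $|p|$ and $|p'|$ are at most $\eta r_k$. Consequently
\[
\alpha_k:=\sup_{|q-r_kx|\le1}\alpha(q)\le e^{-\eta r_k^2}+2\,\bbG\{|p|>\eta r_k\}=o(r_k^{-3}).
\]

\emph{Proof of (b).} Let $\varphi_k(q)=\max\{0,1-|q-r_kx|\}$. Write $\cM\varphi_k=(1-\alpha)\varphi_k+\psi_k$, where $\psi_k\ge0$ is the contribution of accepted moves. Invariance gives $\pi(\psi_k)=\pi(\alpha\varphi_k)\le\alpha_k\pi(\varphi_k)$. There is a constant $C$ with $\mu\le C\pi$, and then $\mu\cM^n\le C\pi$ for all $n$. Hence
\[
\mu\cM^{n+1}(\varphi_k)\le\mu\cM^n(\varphi_k)+C\alpha_k\,\pi(\varphi_k).
\]
Take $n_k=r_k^3$. For large $k$ we have $\mu(\varphi_k)=0$ and $Cn_k\alpha_k\le\frac12$, so $\mu\cM^{n_k}(\varphi_k)\le\frac12\pi(\varphi_k)$. As $\varphi_k$ is $1$-Lipschitz and $\pi$ is Gaussian, there is a constant $C'$ with
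\[
W_1(\mu\cM^{n_k},\pi)\ge\tfrac12\pi(\varphi_k)\ge e^{-C'r_k^2}=e^{-C'n_k^{2/3}}.\qedhere
\]
\end{proof}

Thus Theorem~4 of GLN fails whether its hypothesis is placed on the exact motion or on the leapfrog motion. It fails even under the two-sided Hessian bounds and the small step size used in its proof.

\subsection{Geometric Convergence of Leapfrog AD-HMC}

A lower bound on the acceptance probability, with a moment condition, restores the conclusion. Here we follow the standard drift and minorization method.

\begin{pro}\label{pro:repair}
Suppose that $|\partial\tilde Q^\pm/\partial q|$ is at most $\beta<1$ outside $B_R$ and at most $\Lambda<\infty$ in $B_R$, and that $\tilde Q^+(q,\cdot)$ is onto for every $q$. Suppose also that $\int|\tilde Q^\pm(0,p)|\,\bbG(dp)<\infty$ and $\alpha_*:=\inf_q\alpha(q)>0$. Then there are $C<\infty$ and $\rho<1$ such that, for all $\mu$ and $n$,
\[
W_1(\mu\cM^n,\pi)\le C\rho^n\Big(1+\int|q|\,\mu(dq)\Big).
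\]
\end{pro}

\begin{proof}
We use Harris' theorem in the following form \citep[Theorems~1.2 and~3.2]{hm}. Let $h\ge0$ satisfy $\cM h\le\gamma h+b$ with $\gamma\in(0,1)$ and $b<\infty$. Suppose that, on each sublevel set of $h$, the measures $\cM(q,\cdot)$ dominate a common nonzero measure. Then the invariant law $\pi$ is unique, $\pi(h)<\infty$, and there are $C<\infty$ and $\rho<1$ with $|\cM^n\varphi-\pi(\varphi)|\le C\rho^n(1+h)$ whenever $|\varphi|\le1+h$. By Kantorovich duality it suffices to check both conditions for $h(q)=|q|$.

We have $|\tilde Q^\pm(q,p)|\le\beta|q|+\Lambda R+|\tilde Q^\pm(0,p)|$. So the proposal satisfies $|z|\le\beta^2|q|+\xi(p,p')$ with $\xi\ge0$ integrable. This gives the drift condition $\cM h\le(1-\alpha_*(1-\beta^2))h+\ex\xi$.

Since $\tilde Q^+(0,\cdot)$ is onto, Sard's theorem gives a point $u_*$ at which its derivative is invertible. Let $(y_*,p_*)=\Phi(0,u_*)$. Then $\partial_p\tilde Q^-(y_*,p_*)$ is invertible too, because both statements say that the derivative of $\Phi$ at $(0,u_*)$ maps no nonzero vector $(0,v)$ to a vector $(0,v')$. Apply the inverse function theorem to $(y,p')\mapsto(y,\tilde Q^-(y,p'))$. It gives open balls $N\ni y_*$ and $D\ni0$, and a constant $c_0>0$, such that for $y\in N$ and all Borel sets $A$,
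\[
\bbG\{p':|p'-p_*|\le1,\ \tilde Q^-(y,p')\in A\}\ge c_0\operatorname{Leb}(A\cap D).
\]
Hence $\cM(q,A)\ge c_0\,m(q)\operatorname{Leb}(A\cap D)$, where
\[
m(q)=\int\mathbf 1_N(\tilde Q^+(q,p))\min_{|p'-p_*|\le1}\big(1\wedge e^{-\Delta(q,p,p')}\big)\,\bbG(dp).
\]
The function $m$ is positive by coverage and lower semicontinuous by Fatou's lemma. It is therefore bounded away from zero on every closed ball.
\end{proof}

\section{Conclusions}\label{sec:concl}

The main theorem of GLN follows from one observation: a momentum that sends the origin beyond distance $2R$ sends all of $B_R$ into the contracting region. Two consecutive motions, such as one AD-HMC step, therefore contract $W_1$ by the factor $1-\delta(1-\beta)$, whatever the momentum distribution. With a rejection step, bounds on $\partial Q/\partial q$ are no longer sufficient, and the acceptance probability in the tails has to be controlled as well.

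\end{document}
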